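\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
    {\Large \textbf{Maximal Matching in Anonymous Edge-Coloured Graphs:\\A Parity Proof that Greedy is Optimal}\par}
    \bigskip
    Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
    \textbf{Abstract.}
    In an anonymous network with a proper $k$-edge-colouring, the greedy algorithm computes a maximal matching in $k-1$ rounds. Hirvonen and Suomela proved that no deterministic algorithm is faster in the worst case. Their proof builds a sequence of hard instances, each chosen according to the algorithm's behaviour on the previous ones.

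    We give a short proof based on one explicit graph, whose nodes are the chains of non-empty sets that end in $\{1,\dotsc,k\}$. This graph has an odd number of nodes, yet an algorithm that stops after $k-2$ rounds has to match all of them. A ring of such graphs recovers the stronger form of the theorem as well: for $k \ge 3$, the bound holds already in $(k-1)$-regular graphs.
\end{quote}

\section{Introduction}

A maximal matching never leaves two adjacent nodes unmatched. In an anonymous network, therefore, a node can stay unmatched only after it has told itself apart from each of its neighbours. On the other hand, if the number of nodes is odd, some node has to stay unmatched.

This suggests a direct way to prove a lower bound: exhibit a graph with an odd number of nodes in which \emph{every} node has a neighbour that looks like itself for a long time. In this work we show that a well-known graph has this property. The result is a short, self-contained proof of the exact lower bound of Hirvonen and Suomela~\cite{HS} for deterministic maximal matching in anonymous, edge-coloured graphs.

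\subsection{Related Work}

The original proof~\cite{HS} represents infinite coloured trees by \emph{templates}, develops a theory of their extensions and realisations, and then constructs a sequence of \emph{critical pairs} of templates. G\"o\"os, Hirvonen, and Suomela~\cite[Section~4]{GHS} recast this argument in terms of finite trees with loops, in order to prove a bound for maximal fractional matchings that is linear in the maximum degree~$\Delta$. Their \emph{unfold-and-mix} proof is the simplest earlier version that we know. Both proofs maintain a pair of instances on which the algorithm disagrees. In each step they unfold loops, splice the instances together, run the algorithm again, and locate a new disagreement.

Our proof has no such process, and it needs neither loops nor infinite trees. We keep one idea from it: a node with a loop must be matched (\cite[Lemma~12]{HS} and \cite[Lemma~2]{GHS}). Lemma~\ref{lem:twin} is a finite-depth version of this observation, and its proof uses two copies of a graph in the same way as unfolding does. For regular graphs we also borrow the initial choice of three colours from~\cite[Lemma~13]{HS}, and we count matched edges across a cut, as is done in the inductive step of~\cite{HS}. Everything that we use is proved below.

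Later lower bounds for maximal matching rely on round elimination~\cite{BBHORS,BO} or on self-reduction~\cite{KS,BCDO,BDO}. They address other models, including those with unique identifiers and randomness, which our argument does not cover.

The graph that we use is not new. It is the \emph{flip graph} of ordered set partitions, which records the adjacencies between immediate snapshot executions~\cite{BG}, or equivalently between the facets of the standard chromatic subdivision of a simplex. Kozlov~\cite[Section~4.1]{Kozlov} defines it with the same edge colouring, and uses matchings in flip graphs to design shared-memory protocols. It is also classical that the number of ordered set partitions is odd. Our contribution is the observation that each node of this graph closely resembles one of its neighbours, together with the resulting lower-bound proofs. We are not aware of an earlier use of the graph for this purpose.

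\subsection{Greedy Maximal Matching}

Suppose that the edges of a network are properly coloured with $1, 2, \dotsc, k$. The nodes have no identifiers. Each of them starts out knowing only $k$ and its incident colours, and they communicate in synchronous rounds, with no limits on message size or local computation.

The greedy algorithm goes through the colours in increasing order and selects each edge whose endpoints are both still free. Colour $1$ can be handled in silence, and each further colour costs one round, for a total of $k-1$. We will prove that this cannot be improved.

\begin{theorem}[{\cite[Theorem~2]{HS}}]\label{thm:main}
    For every positive integer $k$, no deterministic distributed algorithm with running time less than $k-1$ finds a maximal matching in all anonymous, $k$-edge-coloured graphs.
\end{theorem}

The proof is in Section~\ref{sec:lb}. Taking $k = \Delta$, we obtain a lower bound of $\Delta-1$ rounds in this model for graphs of maximum degree $\Delta$.

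\subsection{Special Cases}

Hirvonen and Suomela derive Theorem~\ref{thm:main} from a sharper statement about regular graphs. We do not need that statement for Theorem~\ref{thm:main}, but our method yields it too; the proof is in Section~\ref{sec:reg}.

\begin{theorem}[{\cite[Theorem~6]{HS}}]\label{thm:reg}
    Let $k \ge 3$ and $d = k-1$. Let $A$ be a deterministic distributed algorithm with a finite running time $r$ that finds a maximal matching in all anonymous, $d$-regular, $k$-edge-coloured graphs. Then there are two such graphs, with nodes $u$ and $v$, such that $u$ and $v$ have the same view to depth $d$, but $A$ matches $u$ and leaves $v$ unmatched. In particular, $r \ge d$.
\end{theorem}

\subsection{Future Work}

The graph in our proof of Theorem~\ref{thm:main} has at least $k!$ nodes, and we do not know how small a graph with the same properties can be. It would also be interesting to find an equally explicit proof of a linear-in-$\Delta$ bound for networks with unique identifiers.

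\section{Preliminaries}\label{sec:prelim}

We write $[k] = \{1,2,\dotsc,k\}$ and $S-c = S \setminus \{c\}$.

\subsection{Graphs and Views}

Our graphs are finite and simple, and their edges are properly coloured with colours from $[k]$. For a node $v$, let $C(v)$ be the set of colours incident to $v$. For $c \in C(v)$, let $vc$ be the neighbour of $v$ along the edge of colour $c$.

Nodes $u$ and $v$, possibly in different graphs, have the \emph{same view to depth $h$} (cf.~\cite{Angluin,YK}) if the walks of length at most $h$ from $u$ and from $v$ give the same set of colour sequences. We then write $u \sim_h v$. This is an equivalence relation that gets finer as $h$ grows. Any two nodes satisfy $u \sim_0 v$, and splitting off the first step of a walk shows that
\begin{equation}\label{eq:view}
    u \sim_{h+1} v
    \quad\iff\quad
    C(u) = C(v) \text{ and } uc \sim_h vc \text{ for all } c \in C(u).
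\end{equation}

\subsection{Distributed Algorithms}

The initial state of a node $v$ is determined by $C(v)$. By \eqref{eq:view} and induction, two nodes with $u \sim_{r+1} v$ are in the same state after $r$ rounds. Hence, as in~\cite{HS}, an \emph{algorithm with running time $r$} is for us any assignment of local outputs $A(v)$ such that
\begin{equation}\label{eq:alg}
    u \sim_{r+1} v \quad\implies\quad A(u) = A(v).
\end{equation}

The output $A(v)$ is either a colour in $C(v)$, along which $v$ is matched, or $\bot$ if $v$ is unmatched. The algorithm \emph{finds a maximal matching} in a graph if $A(v) = c \ne \bot$ always implies $A(vc) = c$, and no two adjacent nodes both output $\bot$.

\section{Lower Bound}\label{sec:lb}

\subsection{Overview of the Proof}

Call $y$ an \emph{$h$-twin} of $x$ if $y$ is a neighbour of $x$ and $x \sim_h y$. Section~\ref{ssec:twins} shows that an algorithm needs more than $h$ rounds to leave a node with an $h$-twin unmatched. Section~\ref{ssec:chains} defines a graph $G_k$. Section~\ref{ssec:prop} shows that $G_k$ has an odd number of nodes and that, for $k \ge 2$, each of them has a $(k-2)$-twin.

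\subsection{Twins}\label{ssec:twins}

\begin{lemma}\label{lem:twin}
    Assume that $A$ finds a maximal matching in all graphs, or in all $d$-regular graphs. Let $x$ be a node of such a graph $G$, with $A(x) = \bot$. If $x$ has an $h$-twin, then some graph of the same class has a node $u$ with $u \sim_{h+1} x$ and $A(u) \ne \bot$. In particular, the running time of $A$ is at least $h+1$.
\end{lemma}
\begin{proof}
    Let $y$ be an $h$-twin of $x$. Take two disjoint copies $G'$ and $G''$ of $G$, and replace the edges $\{x',y'\}$ and $\{x'',y''\}$ by edges $\{x',x''\}$ and $\{y',y''\}$ of the same colour. For a node $v$ of the new graph, let $\pi(v)$ be its original in $G$. We have $C(v) = C(\pi(v))$, so the new graph belongs to the same class as $G$.

    We claim that $v \sim_j \pi(v)$ for all $v$ and all $j \le h+1$. This is trivial for $j = 0$; assume that it holds for some $j \le h$. For each $c \in C(v)$, the nodes $\pi(vc)$ and $\pi(v)c$ are either equal or they are the twins $x$ and $y$. In both cases
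    \[
        vc \,\sim_j\, \pi(vc) \,\sim_j\, \pi(v)c,
    \]
    and \eqref{eq:view} gives $v \sim_{j+1} \pi(v)$.

    Thus $x' \sim_{h+1} x$ and $x'' \sim_{h+1} x$. As $x'$ and $x''$ are adjacent, $A$ matches at least one of them; let this be $u$. The bound on the running time follows from \eqref{eq:alg}.
\end{proof}

\subsection{Chains}\label{ssec:chains}

A \emph{chain} on $[k]$ is a family $x = \{S_1, S_2, \dotsc, S_\ell\}$ of sets with
\[
    \emptyset \ne S_1 \subsetneq S_2 \subsetneq \dotsb \subsetneq S_\ell = [k].
\]
The nodes of $G_k$ are the chains on $[k]$. The edge of colour $c$ at a chain $x$ is given by the following rule; see Figure~\ref{fig:g3}.
\begin{quote}
    Let $S$ be the smallest member of $x$ that contains $c$. If $S = \{c\}$, there is no edge of colour $c$ at $x$. Otherwise we obtain $xc$ by \emph{toggling} $S-c$: we remove this set if it is a member of $x$, and we add it if it is not.
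\end{quote}
The members of $x$ below $S$ avoid $c$, so they are subsets of $S-c$, and hence $xc$ is a chain. Its smallest member containing $c$ is still $S$, and hence $(xc)c = x$. Different colours toggle different sets, since the size of $S-c$ identifies $S$ within $x$. Thus $G_k$ is a simple, properly $k$-edge-coloured graph.

\begin{figure}
    \centering
    \begin{tikzpicture}[
        ch/.style={draw,rounded corners,inner sep=3pt,font=\small,minimum height=5mm,minimum width=6mm},
        col/.style={fill=white,inner sep=1.5pt,font=\scriptsize}]
        \node[ch] (o) at (0,0) {};
        \foreach \j/\t in {0/{12},1/{1,\,12},2/{1},3/{1,\,13},4/{13},5/{3,\,13},6/{3},7/{3,\,23},8/{23},9/{2,\,23},10/{2},11/{2,\,12}}
            \node[ch] (n\j) at ({90+30*\j}:4.2cm and 2.8cm) {\t};
        \foreach \s/\t/\w in {0/1/2,3/4/3,4/5/1,7/8/2,8/9/3,11/0/1}
            \draw (n\s) -- node[col] {\w} (n\t);
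        \foreach \s/\t/\w in {1/2/3,2/3/2,5/6/2,6/7/1,9/10/1,10/11/3}
            \draw[line width=1.8pt] (n\s) -- node[col] {\w} (n\t);
        \foreach \t/\w in {0/3,4/2,8/1}
            \draw[line width=1.8pt] (o) -- node[col] {\w} (n\t);
    \end{tikzpicture}
    \caption{Graph $G_3$ has $13$ nodes. Each chain is labelled with its members other than $[3]$; for example, ``1,\,12'' stands for $\{1\} \subsetneq \{1,2\} \subsetneq [3]$. The thick edges toggle a set of size $2$. They join $1$-twins, and they cover all nodes.}\label{fig:g3}
\end{figure}

\subsection{Properties of Chains}\label{ssec:prop}

\begin{lemma}\label{lem:odd}
    For each $k \ge 1$, the number of chains on $[k]$ is odd.
\end{lemma}
\begin{proof}
    Replace each member other than $[k]$ by its complement. This is an involution on chains. A non-empty proper subset of $[k]$ is incomparable with its complement, so the only fixed point is the chain $\{[k]\}$.
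\end{proof}

Let $x[h]$ consist of those members of $x$ that have at most $h$ elements. The key observation is that large members take many steps to affect small ones.

\begin{lemma}\label{lem:step}
    Let $h \ge 0$. If $x[h+1] = y[h+1]$, then $C(x) = C(y)$, and $(xc)[h] = (yc)[h]$ for all $c \in C(x)$.
\end{lemma}
\begin{proof}
    Colour $c$ is missing at $x$ iff $\{c\} \in x$; hence $C(x) = C(y)$. Let $c \in C(x)$. If some member of $x[h+1]$ contains $c$, then colour $c$ toggles the same set in $x$ and in $y$. Otherwise it toggles a set of size at least $h+1$ in each of them, which changes neither $x[h]$ nor $y[h]$.
\end{proof}

By \eqref{eq:view} and induction on $h$, we obtain the following corollary.

\begin{corollary}\label{cor:view}
    If $x[h] = y[h]$, then $x \sim_h y$.
\end{corollary}

\begin{lemma}\label{lem:top}
    If $k \ge 2$, each node $x$ of $G_k$ has a neighbour $y$ with $x[k-2] = y[k-2]$.
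\end{lemma}
\begin{proof}
    The members of $x$ other than $[k]$ are nested proper subsets of $[k]$, so some colour $c$ lies in none of them. Then $y = xc$ differs from $x$ only in the set $[k]-c$, which has $k-1$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    There is nothing to prove for $k = 1$. Let $k \ge 2$, and let $A$ find a maximal matching in all $k$-edge-coloured graphs. By Lemma~\ref{lem:odd}, it leaves some node of $G_k$ unmatched. By Lemma~\ref{lem:top} and Corollary~\ref{cor:view}, this node has a $(k-2)$-twin. By Lemma~\ref{lem:twin}, the running time of $A$ is at least $k-1$.
\end{proof}

\section{Regular Graphs}\label{sec:reg}

Now let $k$, $d$, $A$, and $r$ be as in Theorem~\ref{thm:reg}. We follow the same plan, but a $d$-regular graph of odd order does not exist if $d$ is odd. Instead, we arrange copies of $G_d$ in a ring, and apply the parity argument to one half of the ring.

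\subsection{Three Colours}

In a $d$-regular graph, each node \emph{misses} exactly one of the $k$ colours. For $a \in [k]$, consider the $d$-dimensional hypercube whose directions are coloured with $[k]-a$. All of its nodes have the same views, and hence the same output. This output cannot be $\bot$, so it is a colour $f(a) \ne a$. By \eqref{eq:alg}, in any $d$-regular graph we have
\begin{equation}\label{eq:f}
    A(v) = f(a) \quad\text{if all nodes within distance $r$ of $v$ miss colour $a$.}
\end{equation}

\begin{lemma}\label{lem:colours}
    There are distinct colours $a$, $b$, and $c$ with $f(a) = c \ne f(b)$.
\end{lemma}
\begin{proof}
    Let $p = f(1)$. If $f(b) \ne p$ for some $b \ne p$, take this $b$ with $a = 1$ and $c = p$. Otherwise take $a = p$, $c = f(p)$, and any third colour $b$; then $f(b) = p \ne c$.
\end{proof}

We rename the colours so that $(a,b,c) = (k,d,1)$. Thus $f(k) = 1$ and $f(d) \ne 1$.

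\subsection{The Ring}

Fix an even integer $n > r$. We construct a graph $R$ in three steps.
\begin{enumerate}[label=(\roman*)]
    \item Take $4n$ copies of $G_d$, called \emph{layers} and numbered $1, 2, \dotsc, 4n$ modulo $4n$. Write $(i,x)$ for the copy of chain $x$ in layer $i$.
    \item For each chain $x$ with a singleton member $\{c\}$, join $(i,x)$ to $(i+1,x)$ by an edge of colour $c$. Do this for all even $i$ if $c = 1$, and for all odd $i$ if $c \ne 1$.
    \item Within the layers $2n+1, \dotsc, 4n$, change colour $d$ to colour $k$.
\end{enumerate}
After step~(ii), each node has exactly one edge of each colour in $[d]$. The graph is simple, as a chain has at most one singleton. Only edges of colour $1 \ne d$ leave the layers affected by step~(iii). Hence $R$ is $d$-regular and properly coloured, the nodes of layers $1, \dotsc, 2n$ miss colour $k$, and all other nodes miss colour $d$.

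\subsection{Properties of the Ring}

In $R$, the colours incident to a node depend only on its layer. This gains us one unit of depth over Corollary~\ref{cor:view}.

\begin{lemma}\label{lem:ringtwin}
    Each node of $R$ has a $(d-1)$-twin.
\end{lemma}
\begin{proof}
    We show by induction on $h$ that $x[h] = y[h]$ implies $(i,x) \sim_{h+1} (i,y)$ for all $i$. The claim then follows from Lemma~\ref{lem:top}, applied to $G_d$.

    The case of $h = 0$ holds because all nodes of a layer miss the same colour. Now assume that $x[h+1] = y[h+1]$, and follow edges of the same colour from $(i,x)$ and $(i,y)$. Before step~(iii), these edges had a common colour $c \in [d]$. By Lemma~\ref{lem:step}, there are two possibilities. Either $x$ and $y$ both have colour $c$ in $G_d$, and we arrive at $(i,xc)$ and $(i,yc)$ with $(xc)[h] = (yc)[h]$; or neither has it, and we arrive at $(j,x)$ and $(j,y)$ for the same $j = i \pm 1$. In both cases the induction hypothesis applies to the two endpoints, and \eqref{eq:view} gives $(i,x) \sim_{h+2} (i,y)$.
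\end{proof}

\begin{lemma}\label{lem:ringodd}
    Algorithm $A$ leaves some node of $R$ unmatched.
\end{lemma}
\begin{proof}
    Let $m$ be the number of chains on $[d]$ that have $\{1\}$ as a member. Dropping this member and deleting $1$ from the others is a bijection onto the chains on $\{2,\dotsc,d\}$. Hence $m$ is odd by Lemma~\ref{lem:odd}.

    Let $W$ be the set of nodes in the $2n$ layers $n+1, \dotsc, 3n$; its size is even. As $n$ and $3n$ are even, all edges that leave $W$ have colour $1$. There are $m$ of them at layer $n+1$, and $m$ at layer $3n$.

    Since $r < n$, all nodes within distance $r$ of layer $n+1$ miss colour $k$, and all nodes within distance $r$ of layer $3n$ miss colour $d$. By \eqref{eq:f}, the nodes of layer $n+1$ output $f(k) = 1$, while the nodes of layer $3n$ output $f(d) \ne 1$. Therefore exactly $m$ nodes of $W$ are matched to nodes outside $W$. An odd number of nodes of $W$ remain, and they cannot all be matched to each other.
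\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
    Lemmas \ref{lem:ringtwin} and \ref{lem:ringodd} give a node $v$ of $R$ that is unmatched and has a $(d-1)$-twin. Lemma~\ref{lem:twin} then gives a matched node $u$ of a $d$-regular graph with $u \sim_d v$, and it shows that $r \ge d$.
\end{proof}

\begin{remark}
    In~\cite{HS}, Theorem~\ref{thm:reg} is stated for algorithms on infinite $d$-regular trees. That form follows from ours. For a node $v$ of a finite $d$-regular graph, let $T(v)$ be the rooted, edge-coloured tree of non-backtracking walks from $v$. It is $d$-regular, moving its root along colour $c$ gives $T(vc)$, and $u \sim_h v$ implies that $T(u)$ and $T(v)$ agree to depth $h$. Given an algorithm for trees, let each $v$ adopt the output of the root of $T(v)$. This assignment satisfies \eqref{eq:alg} with the same $r$. It is a maximal matching, because the conditions for this concern one edge at a time. If $u$ and $v$ are the nodes given by Theorem~\ref{thm:reg}, then $T(u)$ and $T(v)$ agree to depth $d$, and only the first of the two roots is matched.
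\end{remark}

\end{document}
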